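# THE LENGTH OF REDUCED LEAST GENERAL GENERALISATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muggleton and Feng proved that the relative least general generalisation (rlgg) of any number of examples has polynomial length, provided that only its $ij$-determinate literals are kept. The exponent is $j^i$. In this paper we determine what happens when all literals are kept. For every finite function-free background, the worst-case length of the logically reduced rlgg of $t$-ary examples is $\Theta(t^b)$, $2^{t^{\Theta(1)}}$ or $2^{2^{\Theta(t)}}$. The case and the integer $b$ are computable from the background. In the first case an equivalent subclause of length $O(t^b)$ can be written down without search, whatever the number of examples and with no restriction on determinacy, depth or degree. We also characterise the backgrounds for which bounded quantifier nesting gives polynomial length, and we put the original determinate bound into sharp form.

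## 1 Introduction

Suppose that a learner has been given a family tree.

```
father(tom,ann).    father(bob,eve).    doctor(ann).
father(tom,bob).    father(bob,joe).    doctor(joe).
...
```

From examples such as target(bob) and target(eve) we would like it to find the following clause.

```
target(X) ←
        father(Y,X),
        father(Y,Z),
        doctor(Z).
```

Plotkin's rlgg [17] contains an instance of this clause, among a number of literals which is exponential in the number $n$ of examples. Muggleton and Feng [15] keep only literals which are determined by at most $j$ earlier terms, down to depth $i$. Their Theorem 13 bounds the resulting length by $O((tfm)^{j^i})$, where $t$ counts the terms of the head, $m$ the background predicates and $f$ the places of a predicate. This bound does not involve $n$. It leaves three questions.

- **Determinacy**. The variable Z above is not determinate, so the last two literals are lost. When can such literals be kept?
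- **Depth**. The exponent grows with $i$. When does one exponent serve for all depths?
- **Sharpness**. What is the true exponent?

Much later work has kept some restriction on hypotheses. Džeroski, Muggleton and Russell [8] obtained learnability results for determinate programs of constant depth, and Cohen [6] showed that logarithmic depth is cryptographically hard. ProGolem [16] admits indeterminate literals, but replaces the rlgg by a different generalisation. When the background is allowed to vary, even the shortest clause which fits the examples may be exponentially long (see [4]).

Another line of work restricts the background. Horváth and Turán [12] use products of structures to learn over particular backgrounds, such as forests. Chen and Valeriote [5] complete a classification of fixed backgrounds by learnability. The closest work on length is that of Bulín and Kompatscher [3]. They conjecture that every relation definable over a background with few subpowers has a polynomial definition, and prove this for a large subclass. There a clause may be replaced by any clause which covers the same ground atoms. Such a replacement need not be logically equivalent to the rlgg, and so need not be a least general generalisation.

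We study the rlgg itself, up to logical equivalence. Our main result, Theorem 14, classifies its growth for every finite function-free background. It says exactly when a polynomial bound independent of $n$ survives the removal of both determinacy and the depth limit, and gives the exact exponent. The family tree is such a case. Theorem 16 sharpens the determinate bound for arbitrary backgrounds, and Corollary 17 combines the two results. Theorem 20 treats indeterminate clauses of bounded nesting. Except in section 5.1, the background is fixed and implied constants may depend on it.

## 2 Relative least general generalisations

Let $M$ be a finite set of ground facts without function symbols, for instance a flattened h-easy model. It has $m$ predicates, each of arity at most $f$, and its set of constants is $A$. We write $M_P$ for the set of argument tuples of the facts of predicate $P$. To avoid a trivial case we assume that some predicate has at least two facts. The examples $e_1,..,e_n\in A^t$ are argument tuples of a target predicate which occurs neither in $M$ nor in clause bodies. The *length* of a clause is the number of its body literals, and $[l]$ denotes $\{1,..,l\}$.

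A *word over* a set $B$ is an element $w=(w(1),..,w(n))$ of $B^n$. A word over a subset of $A^d$ is the same thing as $d$ words over $A$. The *columns* of the examples are the words $v_1,..,v_t$, where $v_c(s)$ is the $c$th argument of $e_s$.

Plotkin's construction has the following well-known description as a product [12, 17]. Regard the word $(a,..,a)$ as the constant $a$, and every other word over $A$ as a variable. The rlgg $C$ has head $\mathrm{target}(v_1,..,v_t)$. Its body has one literal $P(u)$ for every predicate $P$ and every word $u$ over $M_P$. Thus the body contains $M$ and has at most $|M|^n$ literals.

**Definition 1** *Write $D\preceq E$ if some substitution takes the head of $D$ to the head of $E$, and takes each body literal of $D$ to a body literal of $E$ or a fact of $M$. The clauses are equivalent if $D\preceq E\preceq D$. The reduced length of a clause is the least length of an equivalent clause. $L_M(t)$ is the greatest reduced length of an rlgg of $t$-ary examples, taken over all $n$ and all choices of examples.*

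Since the clauses are not recursive, $D\preceq E$ holds just when $M\wedge D\vdash E$. Our equivalence is therefore the one which underlies logical clause reduction in [15].

**Definition 2** *A polymorphism of $M$ is an operation $g:A^k\to A$ with $g(a,..,a)=a$ for all $a$, such that every $M_P$ is closed under coordinatewise application of $g$. The algebra $\mathbf A$ is the set $A$ with all polymorphisms as operations. A subpower is a subset of some $A^d$ which is closed under all polymorphisms.*

Polymorphisms include the projections and are closed under composition. Hence the subpower generated by $e_1,..,e_n$ consists of the tuples $g(e_1,..,e_n)$. The $n$-ary polymorphisms themselves form a subpower $F_n\subseteq A^{A^n}$. A *congruence* of an algebra is an equivalence relation preserved by its operations. Congruences form a lattice under $\cap$ and $\vee$. The *variety* of $\mathbf A$ consists of the homomorphic images of subalgebras of its powers.

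Given $n$-ary polymorphisms $g_1,..,g_{n'}$, put

$$h(w)=(g_1(w),..,g_{n'}(w)).$$

This map preserves constants, and takes words over any subpower to words over the same subpower. In particular it takes literals to literals. We call $h$ a *folding* if $n'=n$ and $h$ fixes every column. A folding is a substitution with $Ch\subseteq C$, so every clause between $Ch$ and $C$ is equivalent to $C$.

**Lemma 3** *a) Two sets of examples which generate the same subpower have equivalent rlggs.*

*b) Put $N(t)=f\cdot(L_M(t)+|M|)+t$. Every rlgg of $t$-ary examples has a folding under which the body literals have at most $L_M(t)+|M|$ images and, for each $d$, the words over $A^d$ have at most $N(t)^d$ images.*

**Proof.** a) Write each example of the second set as $g_s(e_1,..,e_n)$. The corresponding map $h$ takes the first rlgg into the second. The other direction is symmetric.

b) Let $D$ be a shortest clause equivalent to $C$. Compose the substitutions which show that $C\preceq D\preceq C$. The composite $h$ fixes the head and the constants, and maps the body of $C$ onto at most $L_M(t)+|M|$ of its own literals. Extend $h$ by sending the words which do not occur in $C$ to some constant. Each map $w\mapsto h(w)(s)$ is then a polymorphism, so $h$ is a folding. Every image of a word over $A$ is a column or occurs in an image literal. There are at most $N(t)$ such words. □

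## 3 Restricted forms of background knowledge

### 3.1 Identities and breadth

The growth of $L_M$ is governed by three standard kinds of operation.

**Definition 4** *The following identities are required for all $x,y\in A$.*

- *A near-unanimity operation has arity at least 3, and returns $x$ whenever all but at most one of its arguments equal $x$.*
- *A $k$-edge operation, $k\ge2$, has arity $k+1$. It returns $x$ whenever its arguments equal $y$ at one of the sets of positions $\{1,2\},\{1,3\},\{4\},..,\{k+1\}$ and equal $x$ elsewhere.*
- *A Goursat pair consists of ternary operations $p,q$ with*
$$p(x,y,y)=x,\qquad p(x,x,y)=q(x,y,y),\qquad q(x,x,y)=y.$$

*We say that $M$ has such operations if they can be found among its polymorphisms.*

A near-unanimity operation becomes an edge operation when a dummy first argument is added. The identities of a Goursat pair are those of Hagemann and Mitschke [11] for 3-permutable congruences. The exponent in the polynomial case is the following number.

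**Definition 5** *The breadth of $M$ is the largest $b$ for which some subpower $S\subseteq M_P$, for some $P$, has congruences $\theta_1,..,\theta_b$ none of which contains the intersection of the others. The empty intersection is $S^2$.*

Since some $M_P$ has two elements, $b\ge1$.

### 3.2 Results from universal algebra

Call $M$ *modular*, or *distributive*, if every algebra in the variety of $\mathbf A$ has a modular, or distributive, congruence lattice. Call an argument position of a polymorphism $g$ *weak* if there is an identity $g(u_1,..,u_k)=x$, with all $u_\nu\in\{x,y\}$, which has $y$ at that position. We use the following published results.

**Theorem 6** *a) [2] If $M$ has a $k$-edge operation then $M$ is modular, and every subpower of $A^t$ has a generating set of size $O(t^{k-1})$. Moreover $M$ has a near-unanimity operation if and only if it is distributive and has an edge operation.*

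*b) [1] If $M$ is modular then it has an edge operation.*

*c) [7] Let $g,g'$ be polymorphisms satisfying an identity $g(u)=g'(u')$, where $u,u'$ are tuples over $\{x,y\}$. Suppose that $u$ has $y$ only at weak positions of $g$, and $u'$ has $x$ only at weak positions of $g'$. Then $M$ is modular.*

*d) [9, 13] If $M$ is modular but not distributive, then some subpower has a homomorphism onto an algebra whose universe is a nontrivial abelian group $G$ and whose operations are additive maps $G^k\to G$.*

Part b) is Barto's theorem on finitely related algebras. It applies because the polymorphisms are the operations which preserve finitely many relations, namely the $M_P$ and the singletons.

Part c) is a case of Theorem 3.2 of Dent, Kearnes and Szendrei. That theorem gives modularity whenever a set of idempotent identities becomes inconsistent on declaring each operation independent of its weak positions. Here the given identity becomes $x=y$.

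For d), the congruence lattice of $F_3$ is modular and, by [13], not distributive. It therefore contains a diamond, whose top is abelian over its bottom [9]. Factor out the bottom and take a nontrivial class of the top. By idempotence this class is an abelian subalgebra, so it is polynomially equivalent to a module [9]. Its operations are idempotent affine maps, and hence additive.

## 4 Clause reduction

### 4.1 A short subclause

Return to the family tree. The rlgg has a variable in the role of Z for every way of choosing, in each example, a child of Y who is a doctor. Most of these variables are unnecessary, since we could agree to choose the same child whenever Y has the same value. This makes Z a function of Y, although the background does not determine it. The difficulty is to make such choices for all literals at once. The next two lemmas do this.

**Lemma 7** *Suppose that $M$ has a Goursat pair $p,q$. Let $Q$ be a subalgebra of a product of two finite algebras in the variety of $\mathbf A$. Regard $Q$ as the edge set of a bipartite graph without isolated vertices.*

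*a) If $z$ and $z'$ have a common neighbour, then $p(z,z,z')$ is adjacent to every neighbour of $z$ and to every neighbour of $z'$.*

*b) Each side of a connected component has a vertex which is adjacent to the whole of the other side.*

**Proof.** a) Let $c$ be the common neighbour and put $z''=p(z,z,z')=q(z,z',z')$. If $a$ is a neighbour of $z$ and $a'$ is a neighbour of $z'$, then $Q$ contains

$$p((a,z),(c,z),(c,z'))=(a,z''),\qquad q((c,z),(c,z'),(a',z'))=(a',z'').$$

b) On the given side choose $z$ with the most neighbours. If $z'$ shares a neighbour with $z$, then by a) and maximality every neighbour of $z'$ is a neighbour of $z$. The neighbours of $z$ are thus closed under paths of length two, and so make up the other side. □

The next lemma is related to Kaarli's extension property for compatible functions [14], which concerns distributive lattices of permuting equivalences. Here the congruences need not permute.

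**Lemma 8** *Suppose that $M$ is distributive and has a Goursat pair. Let $F$ be a finite algebra in the variety of $\mathbf A$, and let $\eta$ be a congruence of $F$. There is a map $\sigma:F\to F$ such that*

1. *$(\sigma(g),g)\in\eta$ for all $g$;*
2. *for every congruence $\kappa$, if $(g,g')\in\kappa\vee\eta$ then $(\sigma(g),\sigma(g'))\in\kappa$.*

**Proof.** Write $0$ for the equality congruence. If $\eta=0$ take the identity map.

Next let $\eta$ be a minimal nonzero congruence. Let $\theta$ be the join of all $\kappa$ with $\kappa\cap\eta=0$. By distributivity $\theta\cap\eta=0$. Apply Lemma 7 to the image of $F$ in $F/\eta\times F/\theta$, whose components correspond to the classes of $\eta\vee\theta$. Within each such class we can choose a $\theta$-class which meets all of its $\eta$-classes. Let $\sigma(g)$ be the element in which the $\eta$-class of $g$ meets the chosen $\theta$-class. Property 1 holds.

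Let $(g,g')\in\kappa\vee\eta$. By property 1 the pair $(\sigma(g),\sigma(g'))$ also lies in $\kappa\vee\eta$, which suffices if $\eta\subseteq\kappa$. Otherwise $\kappa\cap\eta=0$ by minimality, so $\kappa\subseteq\theta$. Then $g$ and $g'$ lie in one class of $\eta\vee\theta$, and their images lie in the same chosen $\theta$-class. Hence

$$(\sigma(g),\sigma(g'))\in\theta\cap(\kappa\vee\eta)=\kappa .$$

For general $\eta\ne0$ we use induction on $|F|$. Choose a minimal nonzero $\alpha\subseteq\eta$, and let $\tau$ be the map just constructed for $\alpha$. It is constant on $\alpha$-classes, so we may regard it as a map from $F/\alpha$ to $F$. Let $\sigma'$ be the map given by induction for $F/\alpha$ and $\eta/\alpha$, and put $\sigma(g)=\tau(\sigma'(g/\alpha))$. Property 1 is clear. If $(g,g')\in\kappa\vee\eta$, then $\sigma'(g/\alpha)$ and $\sigma'(g'/\alpha)$ are related by $(\kappa\vee\alpha)/\alpha$. Their images under $\tau$ are therefore related by $\kappa$. □

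**Definition 9** *A literal $P(u)$ of the rlgg is $b$-dependent if there is a set $I$ of at most $b$ argument positions of the head such that $u(s)=u(s')$ whenever $e_s$ and $e_{s'}$ agree on $I$.*

**Theorem 10** *Let $M$ have a near-unanimity operation, a Goursat pair and breadth $b$. Every rlgg is equivalent to the subclause formed by its $b$-dependent literals. This subclause has length at most*

$$t^b\sum_P|M_P|^{|A|^b}=O(t^b).$$

**Proof.** By Theorem 6a), $M$ is distributive. Let $\eta_c$ be the kernel of the homomorphism $g\mapsto g(v_c)$ from $F_n$ to $\mathbf A$, and put $\eta=\eta_1\cap..\cap\eta_t$. Take $\sigma$ from Lemma 8. Let $\pi_s\in F_n$ be the $s$th projection, put $g_s=\sigma(\pi_s)$, and let $h(w)=(g_1(w),..,g_n(w))$. By property 1 we have $g_s(v_c)=\pi_s(v_c)=v_c(s)$, so $h$ is a folding.

Consider a literal $P(u)$. The homomorphism $g\mapsto g(u)$ maps $F_n$ onto a subpower $S\subseteq M_P$. Let $\kappa$ be its kernel. As in Jónsson's lemma [13], distributivity gives

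$$\kappa\vee\eta=\bigcap_{c\in[t]}(\kappa\vee\eta_c).$$

Choose a minimal $I\subseteq[t]$ which gives the same intersection. The congruences $\kappa\vee\eta_c$ for $c\in I$ correspond to congruences of $S\cong F_n/\kappa$, none of which contains the intersection of the others. Thus $|I|\le b$.

If $e_s$ and $e_{s'}$ agree on $I$, then $(\pi_s,\pi_{s'})\in\eta_c$ for all $c\in I$, so this pair lies in $\kappa\vee\eta$. By property 2 we have $g_s(u)=g_{s'}(u)$. Hence $P(h(u))$ is $b$-dependent. The subclause of $b$-dependent literals therefore contains $Ch$, and is equivalent to $C$.

Finally, a $b$-dependent literal is specified by a predicate $P$, a set $I$ of $\min(b,t)$ positions and a function from $A^I$ to $M_P$. This gives the bound. □

The last paragraph of the proof is also an algorithm. Listing the sets $I$ and the functions produces the literals, as words, in $O(nt^b)$ steps. Neither the full rlgg nor the folding is constructed.

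### 4.2 Limits on reduction

To bound $L_M$ from below we exhibit many words which no folding can identify, and apply Lemma 3b). In each construction we specify the examples by their columns. Repeating a column raises the arity to any larger $t$.

**Lemma 11** *If $M$ has breadth $b$ then $L_M(t)=\Omega(t^b)$.*

**Proof.** Take $S\subseteq M_P$ and $\theta_1,..,\theta_b$ as in Definition 5. For each $\nu$ choose a pair $(a_\nu,a'_\nu)$ which lies outside $\theta_\nu$ but inside all the other congruences. Index the examples by $[b]\times[l]$, where $l=\lfloor t/(fb)\rfloor$. For $(\nu,c)\in[b]\times[l]$ and $\bar c\in[l]^b$ define words over $S$ by

$$X_{\nu,c}(\mu,d)=\begin{cases}a'_\mu&\text{if }(\mu,d)=(\nu,c)\\ a_\mu&\text{otherwise,}\end{cases}\qquad z_{\bar c}(\mu,d)=\begin{cases}a'_\mu&\text{if }d=c_\mu\\ a_\mu&\text{otherwise.}\end{cases}$$

The columns are the components of the words $X_{\nu,c}$.

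In every example $z_{\bar c}$ is $\theta_\nu$-related to $X_{\nu,c_\nu}$. A folding $h$ preserves $\theta_\nu$ and fixes $X_{\nu,c_\nu}$, so the same is true of $h(z_{\bar c})$. Thus $h(z_{\bar c})(\nu,d)$ is $\theta_\nu$-related to $a'_\nu$ exactly when $d=c_\nu$. The $l^b$ literals $P(z_{\bar c})$ therefore have distinct images. □

The next construction adapts the cubes with one missing vertex used in [2]. We need two cubes, which force a variable into disjoint sets, as in the independence property of positive model theory.

Let $x,y\in F_2$ be the two projections, and let $x^a$ be the $a$-tuple $(x,..,x)$. Let $\Phi_a^x$ be the subalgebra of $F_2^{a+1}$ generated by all tuples in $\{x,y\}^{a+1}$ except $(x^a,y)$. Let $\Phi_a^y$ be generated by all except $(x^a,x)$. For $\xi\in\{x,y\}$ put

$$U_a^\xi=\{z\in F_2:(x^a,z)\in\Phi_a^\xi\}.$$

We say that $M$ *separates at $a$* if $U_a^x\cap U_a^y=\emptyset$.

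**Lemma 12** *a) If $M$ has no Goursat pair then it separates at 1.*

*b) If $M$ has no edge operation then it separates at every $a\ge1$.*

*c) Let $d=|A|^2$. If $M$ separates at $a$ and $t\ge ald$, then $N(t)^d\ge2^{l^a}$.*

**Proof.** Suppose that $z\in U_a^x\cap U_a^y$. Then $(x^a,z)$ results from applying a polymorphism $g$ to the generators of $\Phi_a^x$, and also from applying a polymorphism $g'$ to those of $\Phi_a^y$. Equalities in $F_2$ are identities of $\mathbf A$.

a) For $a=1$ list the generators as $(x,x),(y,x),(y,y)$ and as $(y,x),(y,y),(x,y)$. We obtain $g(x,y,y)=x$, $g'(y,y,x)=x$ and $g(x,x,y)=g'(x,y,y)$. This is a Goursat pair.

b) Each generator of $\Phi_a^x$ which ends in $y$ has a $y$ among its first $a$ coordinates. In that coordinate $g$ returns $x$, so the position of this generator is weak for $g$. Likewise each generator of $\Phi_a^y$ which ends in $x$ occupies a weak position of $g'$. The last coordinate now gives an identity as in Theorem 6c). So $M$ is modular, and has an edge operation by Theorem 6b).

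c) Index the examples by $s\in[l]^a$. For $\nu\in[a]$ and $c\in[l]$, let $X_{\nu,c}(s)$ be $x$ if $s_\nu=c$ and $y$ otherwise. These are words over $F_2\subseteq A^d$, and their $ald$ components are the columns.

Let $z$ be any word over $\{x,y\}$ and fix $s$. The tuple $(X_{1,s_1},..,X_{a,s_a})$ takes the value $x^a$ in example $s$ and in no other. Hence $(X_{1,s_1},..,X_{a,s_a},z)$ is a word over $\Phi_a^{z(s)}$. Applying a folding $h$ and looking at example $s$, we find that $h(z)(s)\in U_a^{z(s)}$. Since the two sets are disjoint, $h(z)$ determines $z$. There are $2^{l^a}$ choices of $z$. □

**Lemma 13** *If $M$ has an edge operation but no near-unanimity operation, then $L_M(t)=2^{\Omega(t)}$.*

**Proof.** By Theorem 6a), $M$ is modular but not distributive. Let $\varphi:S\to G$ be the homomorphism of Theorem 6d), where $S\subseteq A^d$. Choose $a,a'\in S$ with $\varphi(a)=0\ne\varphi(a')$, and put $n=\lfloor t/d\rfloor$. For $J\subseteq[n]$ let $z_J$ be the word which equals $a'$ on $J$ and $a$ elsewhere. The columns are the components of the words $z_{\{c\}}$.

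We have $\varphi z_J=\sum_{c\in J}\varphi z_{\{c\}}$. Polymorphisms act additively on $G$, so every folding $h$ satisfies

$$\varphi h(z_J)=\sum_{c\in J}\varphi h(z_{\{c\}})=\varphi z_J .$$

These $2^n$ words are distinct, and hence $N(t)^d\ge2^n$. □

### 4.3 The three rates of growth

**Theorem 14** *Exactly one of the following holds for $M$.*

1. *$M$ has both a near-unanimity operation and a Goursat pair. Then $L_M(t)=\Theta(t^b)$, where $b$ is the breadth of $M$.*
2. *$M$ is not as in case 1, but has a $k$-edge operation for some $k$. Then $2^{\Omega(t)}\le L_M(t)\le2^{O(t^{k-1})}$.*
3. *$M$ has no edge operation. Then $L_M(t)=2^{2^{\Theta(t)}}$.*

*The case and the breadth are computable from $M$.*

**Proof.** The cases are exclusive because a near-unanimity operation gives an edge operation. Case 1 follows from Theorem 10 and Lemma 11.

In case 2, Theorem 6a) and Lemma 3a) let us replace the examples by $O(t^{k-1})$ generators, which gives the upper bound. If there is no Goursat pair, the lower bound follows from Lemma 12 with $a=1$ and $l=\lfloor t/|A|^2\rfloor$. If there is no near-unanimity operation, it follows from Lemma 13.

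In case 3, apply Lemma 12 with $l=2$ and $a=\lfloor t/(2|A|^2)\rfloor$ for the lower bound. There are at most $|A|^t$ distinct examples, so $L_M(t)\le|M|^{|A|^t}$.

A Goursat pair can be sought among the finitely many ternary operations. By Theorem 6a) and b), having an edge operation is equivalent to modularity, and having a near-unanimity operation to distributivity. By the theorems of Day (see [9]) and Jónsson [13], these can be tested on the congruence lattices of $F_4$ and $F_3$ respectively. Finally, a relation with $r$ tuples is a subpower exactly when it is closed under the $r$-ary polymorphisms. The subpowers and congruences needed for these tests, and for the breadth, can therefore be listed. □

## 5 Restrictions on the hypothesis language

### 5.1 Determinate clauses

We read $ij$-determinacy as it is used in the proof of Theorem 13 of [15].

**Definition 15** *Let $Z_0$ be the set of columns. Let $B_{\ell+1}$ consist of the literals $P(u)$ for which there is a set $J$ of at most $j$ places such that a) the arguments of $P(u)$ at $J$ belong to $Z_\ell$, and b) for every $s$, no other tuple of $M_P$ agrees with $u(s)$ on $J$. Let $Z_{\ell+1}$ consist of the columns and the arguments of these literals. The $ij$-determinate rlgg is the subclause with body $B_i$.*

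In the next theorem the background is not fixed. The upper bound comes from solving the recurrence of [15].

**Theorem 16** *Fix $i,j\ge1$ and put $\gamma=1+j+..+j^{i-1}$. For all backgrounds and examples,*

$$|B_i|=O\big(t^{j^i}m^{\gamma}f^{(j+1)\gamma-1}\big).$$

*For all $t,m\ge1$ and $f\ge j+2$ this order is attained with two examples. The implied constants depend only on $i$ and $j$.*

**Proof.** A literal of $B_{\ell+1}$ is specified by $P$, $J$ and its arguments at $J$. So $|B_{\ell+1}|\le(j+1)m(f|Z_\ell|)^j$, while $|Z_0|\le t$ and $|Z_{\ell+1}|\le t+f|B_{\ell+1}|$. The bound follows by induction.

For the converse take $m$ predicates of arity $f$ and a set $A_0$ of $t$ constants. We add facts in $i$ stages. At stage $\ell+1$ consider each predicate $P$, each set $J$ of $j$ places and each assignment of constants of $A_\ell$ to $J$. Unless a fact of $P$ from stage $\ell$ already has these values at $J$, add one which does, with new constants at all its other places. These new constants form $A_{\ell+1}$.

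Each added fact is the only fact of its predicate with its values at $J$. Indeed, constants of $A_\ell$ occur only at stages $\ell$ and $\ell+1$, and at the latter stage they occupy exactly the chosen places.

Let $n_\ell$ count the facts of stage $\ell$, with $n_0=0$. For $\ell\ge1$ we have $|A_\ell|=(f-j)n_\ell\ge2n_\ell$. Therefore

$$n_{\ell+1}\ge\binom fj\big(m|A_\ell|^j-n_\ell\big)\ge\tfrac12m\binom fj|A_\ell|^j,$$

and $n_i$ has the stated order. Take two disjoint copies of these facts, and as examples the two corresponding listings of $A_0$. By induction each fact of stage $\ell$, paired with its copy, is a literal of $B_\ell$. □

For $j\ge2$ the exponent of $m$ is smaller than the $j^i$ of [15]. For $i\ge2$ the exponent of $f$ is larger, as is that of $m$ when $j=1$, so in these respects the bound printed there needs correction. The exponent of $t$ cannot be lowered for all backgrounds. Theorem 10 lets us lower it for some, and add indeterminate literals for others.

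**Corollary 17** *Let $M$ be arbitrary, and let $M_0$ consist of all the facts of some of its predicates. Suppose that $M_0$, over its own constants, is in case 1 of Theorem 14 with breadth $b$.*

*a) Add to the $ij$-determinate rlgg every literal of the rlgg whose predicate belongs to $M_0$. The result has an equivalent subclause of length $|B_i|+O((t+f|B_i|)^b)$. For fixed $i,j$ this is polynomial in $t,f,m$ and independent of $n$.*

*b) If $M_0=M$ then $|B_i|=O(t^b)$ for all $i$ and $j$.*

*The implied constants depend only on $M_0$.*

**Proof.** a) Apply Theorem 10 to $M_0$, taking as columns those words of $Z_i$ which use only constants of $M_0$. Extend the folding by the identity on words which use other constants. It fixes the head and $B_i$, and maps the added literals onto $O(|Z_i|^b)$ of their number.

b) A folding which fixes $Z_\ell$ fixes every literal of $B_{\ell+1}$, by the uniqueness in Definition 15. So every folding fixes $B_i$, which therefore lies within the subclause of Theorem 10. □

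### 5.2 Nested clauses

We now drop determinacy but keep a limit on depth. For indeterminate clauses we measure depth by the nesting of quantifiers.

**Definition 18** *A clause is $r$-nested if the variables outside its head can be arranged in a rooted forest, with at most $r$ on any branch, so that those of each literal lie on one branch. An $r$-nested rlgg is an $r$-nested clause $D\preceq C$ such that $E\preceq D$ for every $r$-nested $E\preceq C$.*

In this section a *formula* is built from atoms by $\wedge$ and $\exists$. The body of an $r$-nested clause can be written as a formula of quantifier rank at most $r$, and conversely. A formula with words as parameters *holds in $C$* if it holds in $M$ for each example. Equivalently, its quantifiers have words as witnesses.

Fix a number $\rho$ and a set $Z$ of at least two words over $A$. For a tuple $I$ of at most $\rho$ words of $Z$, and a word $z$ over $A$, let $Q_I(z)$ be the subpower generated by the pairs $(I(s),z(s))$. Write $z'\le z$ if $Q_I(z')\subseteq Q_I(z)$ for every $I$.

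**Lemma 19** *If $M$ has a Goursat pair then there is a set $W(Z)$ of $|Z|^{O(1)}$ words such that for every word $z$ some $z^*\in W(Z)$ has $z^*\le z$. The exponent depends only on $M$ and $\rho$.*

**Proof.** Let $W(Z)$ contain one word from each minimal class of the preorder $\le$. We count these classes.

Regard $Q_I(z)$ as a bipartite graph. Its components induce a partition $\lambda$ of a subset of $A$. Let $z/\lambda$ be the word whose $s$th entry is the block containing $z(s)$. The *signature* of $z$ is the set of pairs $(\lambda,z/\lambda)$ obtained as $I$ varies.

Since $z(s)$ is adjacent to $I(s)$, its block is a function of $I(s)$. So for each $\lambda$ there are $O(|Z|^\rho)$ possible words $z/\lambda$ in such a pair. A signature has at most one pair for each $\lambda$, and the number of possible $\lambda$ depends only on $A$. Hence there are $|Z|^{O(1)}$ signatures.

Suppose that $z,z'\in W(Z)$ have the same signature, and put $z''=p(z,z,z')$. For every $I$ and $s$, the elements $z(s)$ and $z'(s)$ lie in one component of $Q_I(z)$. By Lemma 7b) they have a common neighbour, and by Lemma 7a) we get $(I(s),z''(s))\in Q_I(z)$. The same argument applies to $Q_I(z')$. Thus $z''\le z$ and $z''\le z'$. By minimality $z$ and $z'$ lie in one class,ly $z=z'$. □

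The recursion in the next proof is the usual construction of a structure which is universal for a given quantifier rank (compare [18]). Lemma 19 keeps its branching polynomial.

**Theorem 20** *If $M$ has a Goursat pair then, for each fixed $r$, every set of $t$-ary examples has an $r$-nested rlgg whose length is bounded by a polynomial in $t$, independently of $n$. Otherwise, for every sufficiently large $r$, some sets of $t$-ary examples have no $r$-nested rlgg shorter than $2^{\Omega(t)}$.*

**Proof.** If a family of subsets of $A$ has empty intersection, then so does a subfamily of at most $|A|$ sets. Hence in $M$

$$\exists Y\bigwedge_\nu\psi_\nu\quad\text{is equivalent to}\quad\bigwedge_{|J|\le|A|}\exists Y\bigwedge_{\nu\in J}\psi_\nu .$$

By induction, every formula of rank at most $r$ is equivalent in $M$ to a conjunction of formulae with at most $\rho=f|A|^r$ free variables each. Each of these defines a subpower. With this value of $\rho$, if a formula $\psi(z)$ of rank at most $r$ with parameters in $Z$ holds in $C$, and $z^*\le z$, then $\psi(z^*)$ holds in $C$.

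Suppose that $M$ has a Goursat pair. For a set $Z$ of words containing the columns and constants, let $T_0(Z)$ consist of the body literals of $C$ whose arguments all lie in $Z$. Put

$$T_{\ell+1}(Z)=T_0(Z)\cup\bigcup_{z\in W(Z)}T_\ell(Z\cup\{z\}),$$

where variables outside $Z$ are renamed apart for different $z$. For $\ell\le r$, every formula of rank at most $\ell$ with parameters in $Z$ which holds in $C$ is satisfied by $T_\ell(Z)$. This follows by induction on $\ell$. Its atomic conjuncts lie in $T_0(Z)$. For a conjunct $\exists Y\psi$ we can take a witness in $W(Z)$ and apply the inductive hypothesis to $\psi$.

Now let $Z$ consist of just the columns and constants, and let $D$ have the head of $C$ and body $T_r(Z)$. This clause is $r$-nested, and undoing the renaming shows that $D\preceq C$. By the preceding paragraph it is an $r$-nested rlgg. All parameter sets in the recursion have at most $t+|A|+r$ members, and $|T_0(Z)|\le m|Z|^f$. Lemma 19 therefore bounds its length by a polynomial in $t$.

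Suppose instead that $M$ has no Goursat pair. Take the examples of Lemma 12c) with $a=1$, $d=|A|^2$ and $l=\lfloor t/d\rfloor$. By Geiger's theorem [10], every nonempty subpower is defined by a formula using the predicates of $M$, constants and equality. Fix such definitions of $\Phi_1^x$ and $\Phi_1^y$. For each $z\in\{x,y\}^l$ the formula

$$\exists Y_1..Y_d\ \bigwedge_{c\in[l]}\Phi_1^{z(c)}(X_{1,c},Y_1,..,Y_d)$$

holds in $C$, and its rank is at most a constant $r_0$. Its equalities can be removed without raising the rank, by replacing the more deeply quantified side of each by the other side. For $r\ge r_0$, the formula is therefore satisfied by the body of any $r$-nested rlgg $D$ together with $M$.

Take a $d$-tuple of witnesses among the terms of $D$ and $M$. A substitution showing $D\preceq C$ sends it to a word whose $c$th entry lies in $U_1^{z(c)}$ for every $c$. By Lemma 12a) this word determines $z$. So $D$ and $M$ together have at least $2^{l/d}$ terms, and $D$ has length $2^{\Omega(t)}$. □

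## 6 Examples

Table 1 applies Theorem 14 to some familiar backgrounds. By Theorem 20, the column for Goursat pairs also shows where bounded nesting gives polynomial length.

| Background | Near-unanimity | Goursat pair | Edge | $L_M(t)$ |
|---|---|---|---|---|
| father, with any unary predicates | yes | yes | yes | polynomial |
| same_rank and same_file on a chessboard | yes | yes | yes | $\Theta(t^3)$ |
| $x_1\vee..\vee x_d$ on bits, $d\ge2$ | yes | yes | yes | $\Theta(t^d)$ |
| $x+y=z$ modulo 2 | no | yes | yes | $2^{\Theta(t)}$ |
| lte on $\{0,..,d\}$, $d\ge1$ | yes | no | yes | $2^{t^{\Theta(1)}}$ |
| $x\wedge y=z$ on bits | no | no | no | $2^{2^{\Theta(t)}}$ |

Table 1: Worst-case reduced length for various backgrounds

**Family trees.** Let $\delta(a,b)$ be the least $k\ge0$ for which the $k$th ancestors of $a$ and $b$ exist and coincide, or $\infty$ if there is none. Let $g(a,b,c)$ be $c$ if $\delta(a,b)<\delta(b,c)$, and $a$ otherwise. Passing to fathers preserves the outcome of this comparison unless all three fathers coincide. So $g$ preserves father, and it plainly preserves unary predicates. It satisfies Pixley's identities $g(x,y,y)=g(x,y,x)=g(y,y,x)=x$. Hence $g$ and the third projection form a Goursat pair, and $g(x,g(x,y,z),z)$ is a near-unanimity operation.

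**The chessboard.** Apply separately to ranks and files the operation which sends $(a,b,c)$ to $c$ if $a=b$, and to $a$ otherwise. This is a polymorphism satisfying Pixley's identities. Each $M_P$ is a product of three algebras of ranks or files, whose subalgebras have only the two trivial congruences. By distributivity, every congruence of a subalgebra of the product is an intersection of projection kernels. The breadth is thus at most 3, and the three kernels attain it.

**Disjunction.** A Goursat pair is $p=x\vee(y\oplus z)$ and $q=z\vee(x\oplus y)$. The operation "at least two of $d+1$ arguments are 1" is a near-unanimity polymorphism. The breadth is $d$, by the argument just given.

**The remaining rows.** Addition modulo 2 has only linear polymorphisms, so no near-unanimity operation. However $x+y+z$ is a 2-edge operation, and forms a Goursat pair with the third projection. The predicate lte is preserved by the median. Applying a Goursat pair to its facts $(0,0),(0,1),(1,1)$ would give $1\le q(0,1,1)=p(0,0,1)\le0$. The polymorphisms of $x\wedge y=z$ are conjunctions of variables, and these satisfy none of the systems of Definition 4.

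## 7 Conclusion

We have identified all finite function-free backgrounds for which the reduced rlgg has polynomial length independently of the number of examples. For these backgrounds the exponent $j^i$ can be replaced by the breadth, indeterminate literals can be kept, and the clause can still be constructed without search. For every other background, logical reduction must leave exponentially many literals in the worst case. This is already true of the single predicate lte. There a learner must either restrict its hypotheses or use a reduction which does not preserve logical equivalence.

Three matters are not settled here. We have not found the exact power of $t$ in the exponent in case 2 of Theorem 14. The constant in Theorem 10 grows quickly with the background, whereas the determinate bound does not depend on the number of facts. Finally, with function symbols the classification describes the flattened clause, and a direct treatment would be useful.
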